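# A Sharp Threshold for Spurious Local Minimizers of the Nikaido-Isoda Gap Function in Large Linear-Quadratic Games with Gaussian Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibria of a player convex generalized Nash game are the zeros of a nonnegative, nonsmooth gap function $V$. We determine when all local minimizers of $V$ are equilibria for linear-quadratic games with $n$ variables, boundedly many variables per player, a well-conditioned game matrix $M$, and uniformly strongly convex regularized player problems. The only constraints are $m=O(n)$ shared linear inequalities with independent standard Gaussian coefficients. There is a sharp threshold at an explicit ratio $m/n=\rho(M)$. Below it, with probability exponentially close to one, every local minimizer is an equilibrium, simultaneously for all right-hand sides and linear cost terms. Above it, this fails on an open set of such data. We have $\rho(M)\ge 8$ without any monotonicity, the constant $8$ is attained, and $\rho(M)=\infty$ for monotone games. The phenomenon does not rest on smoothness: in a natural regime, every local minimizer violates the Slater condition of some player.

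**Key Words:** Generalized Nash equilibrium problem, Nikaido-Isoda function, shared constraints, spurious local minimizer, phase transition.

**AMS subject classifications:** 91A10, 90C26, 90C31, 60D05.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared linear constraints, player $\nu\in\{1,\dots,N\}$ chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$, which has to lie in
$$W:=\{x\in\mathbb R^n\mid Ax\le b\},\qquad A\in\mathbb R^{m\times n}.$$
A point $x\in W$ is a *(generalized Nash) equilibrium* if each $x^\nu$ minimizes a cost function $\theta_\nu(\cdot,x^{-\nu})$ over $X_\nu(x^{-\nu}):=\{y^\nu\mid (y^\nu,x^{-\nu})\in W\}$. See [9] for background and [1] for recent computational work on the following class.

**Assumption 1.1 (Player convex quadratic costs)** *There are a vector $c\in\mathbb R^n$ and a block matrix $M=(M_{\nu\mu})$ with symmetric positive semidefinite diagonal blocks such that*
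$$\theta_\nu(x)=\tfrac12(x^\nu)^\top M_{\nu\nu}x^\nu+(x^\nu)^\top\Big(\sum_{\mu\ne\nu}M_{\nu\mu}x^\mu+c^\nu\Big).$$

The game is *monotone* if $h^\top Mh\ge0$ for all $h$. We do not assume this.

The regularized Nikaido-Isoda function turns a GNEP into an optimization problem in two ways. The gap function of von Heusinger and Kanzow [16] is smooth, but it detects only normalized equilibria. The gap function $V$ of [7, 8] detects all equilibria, but it is nonsmooth; see also [13] for a smooth dual problem. Harms, Kanzow and Stein [14] proved that, under constraint qualifications, $V$ is differentiable at every local minimizer outside two degenerate point sets. On this basis they applied a smooth descent method to $V$, and it solved all of their test problems.

Such an approach ultimately depends on whether the local minimizers of $V$ are equilibria at all. We call a local minimizer *spurious* if it is not. One appears in [14, Example 3.2], and Example 2.4 below shows that they occur even in strongly monotone games with a single shared constraint. The earlier positive results known to us are sufficient conditions of monotonicity or matrix class type, for the smooth gap function [16], for gap functions of quasi-equilibrium problems [2], and for merit functions of the KKT system [6].

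We settle the question for games with many players and random constraints.

**Assumption 1.2 (Small players, Gaussian constraints)** *For fixed constants $\bar n,\kappa,\beta\ge1$ we have*
$$n_\nu\le\bar n,\qquad \|M\|\le\kappa,\qquad\|M^{-1}\|\le\kappa,\qquad 1\le m\le\beta n.$$
*The matrix $M$ is deterministic, and the entries of $A$ are independent standard Gaussian variables.*

Both assumptions are in force throughout, except in the deterministic Example 2.4. The vectors $b$ and $c$ may depend on $A$. The regularization parameter $\alpha\ge0$ of $V$ is always *admissible*, which means
$$H_\nu:=M_{\nu\nu}+\alpha\,\mathrm{Id}\succeq\kappa^{-1}\mathrm{Id}\qquad\text{for all }\nu.$$

Our main result (Theorem 4.7) identifies a critical ratio $\rho(M)\in[8,\infty]$. If $m/n$ stays below it, then with high probability there is no spurious local minimizer for any $b$ and $c$. If $m/n$ stays above it, then there is one for an open set of $(b,c)$. Below the threshold, the absence of spurious minimizers has nothing to do with smoothness. The smooth gap function can have them already for $m=1$ (Example 4.9), and there is a regime in which *every* local minimizer of $V$ lies in one of the degenerate sets of [14] (Theorem 5.1).

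The proof starts from an idea of [14, Proposition 4.8]: at a local minimizer of $V$, a stationarity condition holds for every choice of the players' multipliers. There it serves to rule out nonunique multipliers. Here we exploit their nonuniqueness to select very sparse ones. The probabilistic part uses Gordon's comparison inequality [12], and the formula for $\rho(M)$ is of the type found by Cover [4] and by Candès and Sur [3] for linear separability. Results excluding spurious minimizers in random models are familiar from low-rank recovery [11], but we are not aware of one for GNEPs.

Section 2 derives optimality conditions for $V$, and Section 3 introduces the critical ratio. The threshold is proved in Section 4. Section 5 returns to differentiability, and Section 6 discusses the scope of the results.

## 2 Reformulation as a Quadratic Program

Norms are Euclidean or spectral. We write $a_i^\top$ for the rows of $A$, $a_i^\nu$ for their blocks, $A^\nu$ for the columns belonging to player $\nu$, and $A_I$ for the rows indexed by $I$. Let $F(x):=Mx+c$ and $H:=\operatorname{diag}(H_1,\dots,H_N)$. For $x\in W$, the gap function is
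$$V(x):=\sum_{\nu=1}^N\ \max_{y^\nu\in X_\nu(x^{-\nu})}\Big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})-\frac\alpha2\|y^\nu-x^\nu\|^2\Big].$$
Substituting $y=x+d$ gives
$$V(x)=\sum_{\nu=1}^N\max\Big\{-F^\nu(x)^\top d^\nu-\tfrac12(d^\nu)^\top H_\nu d^\nu\ \Big|\ A^\nu d^\nu\le b-Ax\Big\}.\tag{1}$$
We call the unique maximizer $d$ the *displacement* at $x$. We have $V\ge0$ on $W$, and $x$ is an equilibrium if and only if $V(x)=0$, or equivalently $d=0$ [14, Proposition 2.1].

A *multiplier* at $x$ is a tuple $\lambda=(\lambda^1,\dots,\lambda^N)$ of vectors in $\mathbb R^m$ with
$$F^\nu(x)+H_\nu d^\nu+(A^\nu)^\top\lambda^\nu=0,\qquad 0\le\lambda^\nu\ \perp\ b-Ax-A^\nu d^\nu\ge0\tag{2}$$
for all $\nu$. Multipliers exist because the constraints are linear. We put $\Lambda:=\sum_\nu\lambda^\nu$.

For any $d\in\mathbb R^n$ define
$$P(d):=\{\nu\mid d^\nu\ne0\},\qquad K(d):=\{a\in\mathbb R^n\mid (a^\nu)^\top d^\nu\le0\text{ for all }\nu\}.$$
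If $I(x):=\{i\mid a_i^\top x=b_i\}$ and $d$ is the displacement at $x$, then feasibility in (1) yields
$$a_i\in K(d)\qquad\text{for all }i\in I(x).\tag{3}$$

Finally, with $\|z\|_{H_\nu^{-1}}^2:=z^\top H_\nu^{-1}z$, consider the quadratic function
$$\Phi(x,\lambda):=\sum_{\nu=1}^N\Big[\tfrac12\big\|F^\nu(x)+(A^\nu)^\top\lambda^\nu\big\|^2_{H_\nu^{-1}}+(\lambda^\nu)^\top(b-Ax)\Big].$$

**Proposition 2.1** *For $x\in W$ we have $V(x)=\min_{\lambda\ge0}\Phi(x,\lambda)$, and every multiplier attains this minimum. If $W\neq\emptyset$, then $V$ attains its infimum on $W$.*

**Proof.** The first statement is strong duality for the quadratic programs in (1). The function $\Phi$ is quadratic and nonnegative on the polyhedron $W\times\mathbb R_+^{Nm}$, so it attains its infimum there by the Frank-Wolfe theorem [10]. □

**Lemma 2.2** *Let $x$ be a local minimizer of $V$ on $W$ with displacement $d$, let $I=I(x)$, and let $\lambda$ be any multiplier at $x$.*

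*(a) There is a vector $\xi\ge0$, vanishing outside $I$, with $M^\top d=A^\top(\xi-\Lambda)$.*

*(b) If $\lambda^\nu_j>0$ and $A_Ih=0$, then $a_j^\top h\le\frac\kappa2\big(\kappa\|h\|+\|a_j^\nu\|\big)^2$.*

**Proof.** For $x'\in W$ near $x$ and all $\lambda'\ge0$ we have
$$\Phi(x',\lambda')\ge V(x')\ge V(x)=\Phi(x,\lambda).$$
Thus $(x,\lambda)$ is a local minimizer of $\Phi$ on $W\times\mathbb R^{Nm}_+$. By (2), $\nabla_x\Phi(x,\lambda)=-M^\top d-A^\top\Lambda$, so (a) is the KKT condition with respect to $x$.

For (b), replace $x$ by $x+\tau h$ and $\lambda_j^\nu$ by $\lambda_j^\nu+\tau$. This is feasible for small $\tau$ of either sign, so the coefficient of $\tau^2$ in $\Phi$ is nonnegative. That coefficient is
$$\tfrac12\|Mh+(a_j^\nu,0)\|^2_{H^{-1}}-a_j^\top h,$$
where $(a_j^\nu,0)$ vanishes outside block $\nu$. Now use $\|M\|\le\kappa$ and $\|H^{-1}\|\le\kappa$. □

The next lemma produces spurious local minimizers.

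**Lemma 2.3** *Let $d\ne0$ and $I:=\{i\mid a_i\in K(d)\}$. Suppose that $A_Id<0$, and that $d^\top Mh<0$ for every $h\ne0$ with $A_Ih\le0$. Then for each admissible $\alpha$ there is a nonempty open set of pairs $(b,c)$ for which $V$ has a spurious local minimizer.*

**Proof.** Put $c:=-Hd$ and $b_i:=0$ for $i\in I$. For $i\notin I$ choose $b_i>\max\{0,\max_\nu(a_i^\nu)^\top d^\nu\}$. Then $0\in W$, and $d$ is feasible in (1) for all $x\in W$ near $0$. At $x=0$ it is the unconstrained maximizer, so $V(0)=\frac12d^\top Hd>0$. For $x\in W\setminus\{0\}$ in a small closed ball $B$ around $0$ we obtain
$$V(x)\ge-F(x)^\top d-\tfrac12d^\top Hd=V(0)-d^\top Mx>V(0).$$

Now let $(b',c')\to(b,c)$. By Hoffman's error bound, the feasible sets in (1) are Lipschitz in the vector $b-Ax\ge0$, so $V$ is jointly continuous in $(x,b,c)$ subject to $Ax\le b$. Small positive multiples of $d$ are strictly feasible, so the perturbed feasible sets contain points tending to $0$. Hence the minimizers of the perturbed problems restricted to $B$ tend to $0$, and their values tend to $V(0)$. Eventually they lie in the interior of $B$ and have positive value. □

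**Example 2.4** Take two scalar players with $\theta_1=\frac12x_1^2+x_1(x_2+1)$ and $\theta_2=\frac12x_2^2-3x_2$, the constraint $x_1+x_2\le0$, and $\alpha=0$. This game is strongly monotone. With $s:=-x_1-x_2\ge0$, the displacement near the origin is $(s-1,s)$, and
$$V(x)=\tfrac12+(2-x_2)s.$$
So the origin is a spurious local minimizer. Player 1 would like to retreat, but the slack this creates raises the gap of player 2 by more than it lowers that of player 1. ◊

## 3 The Critical Ratio of a Game

Lemma 2.3 asks whether the rows lying in $K(d)$ exclude every direction $h\neq0$ with $d^\top Mh\ge0$. The following quantities measure how many random rows this takes. Let $a\in\mathbb R^n$ and $Z\in\mathbb R$ be independent and standard Gaussian, and write $z_+:=\max\{z,0\}$. For $d\ne0$ put
$$G_d(h,t):=\mathbb E\big[(a^\top h+tZ)_+^2\,\mathbf 1\{a\in K(d)\}\big],\qquad \sigma(d):=\inf\{G_d(h,1)\mid d^\top Mh\ge0\}.$$
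The *critical ratio* is
$$\rho(M):=\Big(\sup_{d\ne0}\sigma(d)\Big)^{-1},\tag{4}$$
with $1/0:=\infty$. It depends only on $M$ and its block structure.

**Proposition 3.1** *We have $\sigma(d)\le2^{-|P(d)|-1}$ and $\rho(M)\ge8$. If the game is monotone, then $\rho(M)=\infty$.*

**Proof.** The choice $h=0$ gives the first inequality. Suppose that
$$(d^\nu)^\top(M^\top d)^\nu\ge0\qquad\text{for some }\nu\in P(d).$$
Then $h=\tau(d^\nu,0)$ is feasible in the definition of $\sigma(d)$ for all $\tau>0$. Letting $\tau\to\infty$, dominated convergence gives $\sigma(d)=0$.

Such a player exists whenever $d^\top Md\ge0$. This covers all $d$ in a monotone game. By player convexity it covers all $d$ with $|P(d)|=1$ in any game, and every other $d$ has $\sigma(d)\le1/8$. □

**Example 3.2** Let $N=n$ be even, and let $M$ be block diagonal with $2\times2$ blocks $\begin{pmatrix}1&2\\2&1\end{pmatrix}$. Thus scalar players with strongly convex costs interact in pairs, and we may take $\kappa=3$. For $d=(1,-1,0,\dots,0)$ we have $M^\top d=-d$. The gradient
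$$\nabla_hG_d(0,1)=2\,\mathbb E[Z_+]\;\mathbb E[a\,\mathbf 1\{a\in K(d)\}]$$
is a positive multiple of $-d=M^\top d$. By convexity, $h=0$ is optimal in the definition of $\sigma(d)$. Hence $\sigma(d)=1/8$ and $\rho(M)=8$. ◊

For a set $P$ of players, let $\mathbb R^P$ be the space of vectors that vanish outside their blocks, and put
$$L_P:=\mathbb R^P+M^\top\mathbb R^P,\qquad\text{so that }\dim L_P\le2\bar n|P|.$$

**Lemma 3.3** *Let $d\ne0$.*

*(a) For every $R\ge1$ there is some $h\in L_{P(d)}$ with $\|h\|\le R$, $d^\top Mh\ge0$ and $G_d(h,1)\le\sigma(d)+3/R$.*

*(b) Suppose $\sigma(d)\ge1/\beta$, and put $G_0:=2^{-13}\beta^{-3}$. If $t\ge0$, $\|h\|^2+t^2=1$ and $d^\top Mh\ge0$, then $G_d(h,t)\ge\max\{t^2\sigma(d),G_0\}$.*

**Proof.** If $X$ is centered Gaussian with standard deviation $s$ and independent of $Z$, then bounding its density gives
$$\mathbb E\big[Z^2\,\mathbf 1\{|X|\le|Z|\}\big]\le 2/s.\tag{5}$$

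(a) Choose a feasible $h$ with $G_d(h,1)\le\sigma(d)+1/R$ and project it onto $L_{P(d)}$. This preserves $d^\top Mh$. By Jensen's inequality it does not increase $G_d(h,1)$, since the event $a\in K(d)$ depends only on the projection of $a$. If now $\|h\|>R$, let $\tau:=R/\|h\|$. Distinguishing the two signs of $X:=a^\top h$, we find
$$(\tau X+Z)_+^2\le(X+Z)_+^2+Z^2\,\mathbf 1\{|\tau X|\le|Z|\}.$$
By (5), the vector $\tau h$ has the required properties.

(b) Homogeneity gives $G_d(h,\tau)\ge\tau^2\sigma(d)$ for all $\tau\ge0$. This also settles the case $t\ge1/2$. Otherwise $\|h\|\ge1/2$. With $X=a^\top h$ and $\tau>0$, we combine
$$(X+\tau Z)_+^2\le4X_+^2+4\tau^2Z^2\,\mathbf 1\{|X|\le\tau|Z|\}$$
with (5) to obtain $\tau^2/\beta\le4G_d(h,0)+16\tau^3$. The choice $\tau=1/(32\beta)$ yields $G_d(h,0)\ge G_0$, and $G_d(h,t)\ge G_d(h,0)$ by Jensen's inequality. □

## 4 Local Minimizers of V

Fix $\varepsilon\in(0,1)$. A *constant* is a positive number depending only on $\bar n,\kappa,\beta,\varepsilon$. An event holds *with high probability* if its probability is at least $1-Ce^{-n/C}$ for a constant $C$. We may therefore assume that $n$ is large, and we may intersect $\exp(O(\log^2n))$ events sharing such a bound.

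We use Bernstein's inequality for subexponential variables and the Sauer-Shelah lemma (see [19]), together with the following three facts.

**(G1)** If $f$ is $\ell$-Lipschitz and $g$ is standard Gaussian, then each one-sided deviation of $f(g)$ from its mean by $t$ has probability at most $\exp(-t^2/(2\ell^2))$ [5].

**(G2)** A standard Gaussian $k\times n$ matrix has norm at most $\sqrt n+\sqrt k+t$ and, if $k\le n$, smallest singular value at least $\sqrt n-\sqrt k-t$. Each bound fails with probability at most $e^{-t^2/2}$ [5].

**(G3)** Let $\mathcal X\subset\mathbb R^p\times\mathbb R^{p'}$ and $\mathcal Y\subset\mathbb R^q$ be nonempty and compact, and let $\psi$ be continuous on $\mathcal X\times\mathcal Y$. For independent standard Gaussian $\Gamma\in\mathbb R^{q\times p}$, $g\in\mathbb R^q$ and $g'\in\mathbb R^p$,
$$\mathbb P\Big(\min_{(u,u')\in\mathcal X}\max_{v\in\mathcal Y}\,[v^\top\Gamma u+\psi]\le0\Big)\le2\,\mathbb P\Big(\min_{(u,u')\in\mathcal X}\max_{v\in\mathcal Y}\,\big[\|u\|g^\top v+\|v\|g'^\top u+\psi\big]\le0\Big).$$
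This is Gordon's inequality [12] in the form given in [17, 18]. It requires no convexity.

We first treat points with few active constraints.

**Lemma 4.1** *There is a constant $\gamma\in(0,1)$ such that the following statements hold with high probability.*

*(a) We have $\|a_i^\nu\|\le\sqrt n/(8\kappa^2)$ for all $i,\nu$. Every submatrix consisting of at most $\gamma n+1$ rows of $A$ has smallest singular value at least $\sqrt n/2$.*

*(b) If $\zeta\in\mathbb R^m$ is a unit vector with at most $\gamma n$ nonzero entries and $\zeta_i\ge-1/\sqrt2$, then $a_i\notin K(M^{-\top}A^\top\zeta)$.*

*(c) We have $(a_i^\nu)^\top(M^{-\top}a_i)^\nu\ne0$ for all $i,\nu$.*

**Proof.** For small $\gamma$ and large $n$, the number of sets of at most $\gamma n+1$ rows is bounded by
$$\exp\big(2\gamma n\log(e\beta/(2\gamma))\big).\tag{6}$$
The exponent divided by $n$ tends to zero with $\gamma$. Hence (a) follows from (G1), (G2) and a union bound.

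For (c), put $B:=M^{-\top}$. It suffices to show that the polynomial $a\mapsto(a^\nu)^\top(Ba)^\nu$ is not identically zero. If it were, then $B_{\nu\mu}=0$ for $\mu\ne\nu$, and $B_{\nu\nu}$ would be skew-symmetric. From $BM^\top=\mathrm{Id}$ we would get $B_{\nu\nu}M_{\nu\nu}=\mathrm{Id}$, so $B_{\nu\nu}$ would also be symmetric and invertible. This is impossible.

For (b), consider $\varphi(a,u):=(\|a+u\|-\|a-u\|)_+$. This function is $2$-Lipschitz in each argument and positive exactly when $a^\top u>0$. Fix $\zeta$ and $i$ as in (b), and put
$$t:=\zeta_i,\qquad w:=A^\top\zeta,\qquad u:=M^{-\top}w,\qquad f:=\sum_\nu\varphi(a_i^\nu,u^\nu).$$
We claim that $\mathbb E\varphi(a_i^\nu,u^\nu)\ge p$ for a constant $p\in(0,1]$ that does not depend on $\gamma$.

We can write $a_i=tw+\sqrt{1-t^2}\,w'$ with independent standard Gaussian $w,w'$. The vector $u$ has covariance $(MM^\top)^{-1}$. Therefore
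$$u^\nu=v+e,\qquad w^\nu=Qu^\nu+z,\qquad Q:=M_{\nu\nu},$$
where $v,z$ are linear functions of $u^{-\nu}$, and $e$ is independent of $u^{-\nu}$ with covariance $((MM^\top)_{\nu\nu})^{-1}$.

The expectation in question is a continuous function of $t$, $Q$, $\operatorname{Cov}e$ and $\operatorname{Cov}(v,z)$. These parameters are bounded in terms of $\kappa$ and $\bar n$, and they satisfy the closed conditions
$$-1/\sqrt2\le t\le1,\qquad Q\succeq0,\qquad\operatorname{Cov}e\succeq\kappa^{-2}\mathrm{Id},\qquad\operatorname{Cov}(Q(v+e)+z)=\mathrm{Id}.$$
By compactness, it suffices to show that the expectation is positive whenever these conditions hold.

For $t<1$ this is clear, because $u^\nu\ne0$ almost surely and $w'$ is independent of $(u^\nu,w^\nu)$. For $t=1$, suppose that $(u^\nu)^\top(Qu^\nu+z)\le0$ almost surely. Given $(v,z)$, the vector $u^\nu$ has a positive density. Hence, almost surely, $y^\top Qy+y^\top z\le0$ for every $y$. This forces $Q=0$ and $z=0$, contradicting the last covariance condition. The claim follows.

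As a function of $A$ with the Frobenius norm, $f$ is $2(1+\kappa)\sqrt N$-Lipschitz. By (G1) and $N\ge n/\bar n$,
$$\mathbb P(f\le pN/2)\le\exp\Big(-\frac{p^2n}{32(1+\kappa)^2\bar n}\Big).\tag{7}$$
With high probability $\|A\|\le3\sqrt{\beta n}$, and then $f$ is $6\kappa\sqrt{\beta\bar n}\,N$-Lipschitz in $\zeta$. Put $\delta:=p/(24\kappa\sqrt{\beta\bar n})$. For each $i$ and each support, the set of vectors $\zeta$ in question contains a $\delta$-net with at most $(3/\delta)^{\gamma n}$ points. For sufficiently small $\gamma$, (6) and (7) show that with high probability $f>pN/2$ on all these nets. Then $f\ge pN/4>0$ for all $\zeta$ and $i$ in question, which proves (b). □

We keep this $\gamma$ from now on.

**Proposition 4.2** *With high probability, for all $b,c$ and admissible $\alpha$, every local minimizer $x$ of $V$ with $|I(x)|\le\gamma n$ is an equilibrium.*

**Proof.** We work on the event of Lemma 4.1. Let $I=I(x)$, let $d$ be the displacement, and let $\lambda$ be a multiplier.

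Suppose $\lambda^\nu_j>0$ for some $j\notin I$. By Lemma 4.1(a), there is a vector $h$ with
$$A_Ih=0,\qquad a_j^\top h=\frac n{16\kappa^3},\qquad\|h\|\le\frac{\sqrt n}{8\kappa^3}.$$
Lemma 2.2(b) then gives $n/(16\kappa^3)\le n/(32\kappa^3)$, a contradiction. So $\Lambda$ vanishes outside $I$.

By Lemma 2.2(a), we have $d=M^{-\top}A^\top\zeta$ with $\zeta:=\xi-\Lambda$ supported in $I$. Suppose $d\ne0$, so that $\zeta\ne0$. By (3) and Lemma 4.1(b), every $i\in I$ satisfies $\zeta_i<-\|\zeta\|/\sqrt2$. Thus $I$ consists of a single index $i$, and $\zeta_i<0$.

It follows that $\lambda_i^\nu>0$ for some $\nu$. Complementarity in (2) yields
$$0=(a_i^\nu)^\top d^\nu=\zeta_i\,(a_i^\nu)^\top(M^{-\top}a_i)^\nu,$$
contrary to Lemma 4.1(c). Hence $d=0$. □

For points with many active constraints we need a uniform law of large numbers.

**Lemma 4.3** *Let $r,R,\delta$ be constants, and let $g\in\mathbb R^m$ be standard Gaussian and independent of $A$. With high probability,*
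$$\Big|\,\#\{i\mid a_i\in K(d)\}-m2^{-|P(d)|}\Big|\le\delta n,$$
$$\Big|\sum_{i:\,a_i\in K(d)}(a_i^\top h+tg_i)_+^2-mG_d(h,t)\Big|\le\delta n$$
*for all $d$ with $1\le|P(d)|\le r$, all $h\in L_{P(d)}$ with $\|h\|\le R$, and all $t\in[0,1]$.*

**Proof.** There are polynomially many possible sets $P=P(d)$, so we fix one. Choose orthonormal coordinates in $L_P$ that begin with those of $\mathbb R^P$. Both sums then have the form $\sum_{i=1}^mf_\omega(Y_i)$, with independent standard Gaussian $Y_i\in L_P\times\mathbb R$. The parameter
$$\omega=\big((d^\nu/\|d^\nu\|)_{\nu\in P},\,h,\,t\big)$$
ranges over a compact set. The family $(f_\omega)$ depends only on $\dim L_P$ and the block sizes in $P$, which leaves a constant number of cases.

For each $\omega_0$ and almost every $Y$, the map $\omega\mapsto f_\omega(Y)$ is continuous at $\omega_0$. Moreover, $0\le f_\omega(Y)\le(1+R^2)(1+\|Y\|^2)$. By dominated convergence and compactness, the parameter set is covered by a constant number of open sets $U$ with
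$$\mathbb E\Big[\sup_{\omega\in U}f_\omega-\inf_{\omega\in U}f_\omega\Big]\le\frac\delta{2\beta}.$$
These suprema and infima are subexponential. By Bernstein's inequality and $m\le\beta n$, their sums over $i$ are within $\delta n/2$ of their means with high probability. This implies both estimates. □

The next lemma is the key step. When many constraints are active, a logarithmic number of them already immobilizes all but boundedly many players. The sampling step is the $\varepsilon$-net argument of [15].

**Lemma 4.4** *There are constants $r$ and $C_1$ such that, with high probability, the following holds for all $b,c$ and admissible $\alpha$. At every $x\in W$ with $|I(x)|>\gamma n$, the displacement satisfies $|P(d)|<r$, and there is a multiplier for which $\Lambda$ has at most $C_1\log n$ nonzero entries.*

**Proof.** Choose an integer $r$ with $\beta2^{-r}\le\gamma/4$. By Lemma 4.3, with high probability each cone $K(u)$ with $|P(u)|=r$ contains at most $\gamma n/2$ rows.

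Let $I=I(x)$. Call player $\nu$ *mobile* if, for some $u^\nu\ne0$, the set
$$I_\nu(u^\nu):=\{i\in I\mid(a_i^\nu)^\top u^\nu>0\}$$
has at most $|I|/(2r)$ elements. If $r$ players were mobile, their vectors $u^\nu$ would form a vector $u$ for which $K(u)$ contains at least $|I|/2>\gamma n/2$ rows. So fewer than $r$ players are mobile.

By the Sauer-Shelah lemma, the remaining players give rise to at most $N(m+1)^{\bar n}$ distinct sets $I_\nu(u^\nu)$ with $u^\nu\ne0$. A sample of $q$ independent uniform elements of $I$ misses any given one of them with probability at most $e^{-q/(2r)}$. Hence some $J\subset I$ with $|J|=O(\log n)$ meets all these sets.

Let $\nu$ be a player who is not mobile. The system $(a_i^\nu)^\top u^\nu\le0$, $i\in J$, has only the zero solution. By (3), $d^\nu=0$. Moreover, the vectors $a_i^\nu$, $i\in J$, generate $\mathbb R^{n_\nu}$ as a convex cone. So (2) has a solution $\lambda^\nu$ supported in $J$.

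For a mobile player, Carathéodory's theorem provides a solution $\lambda^\nu$ of (2) with at most $\bar n$ nonzero entries. With these choices, $\Lambda$ has at most $|J|+r\bar n$ nonzero entries. □

**Proposition 4.5** *Let $m\le(1-\varepsilon)\rho(M)n$. With high probability, for all $b,c$ and admissible $\alpha$, every local minimizer $x$ of $V$ with $|I(x)|>\gamma n$ is an equilibrium.*

**Proof.** Take $r,C_1$ from Lemma 4.4 and put $R:=12\beta/\varepsilon$. Fix a set $P$ of players with $1\le|P|<r$, and let $\Pi$ be the orthogonal projection onto $L:=L_P$.

Consider triples $(d,h,S)$, where $S\subset\{1,\dots,m\}$, with
$$P(d)=P,\quad h\in L,\quad\|h\|\le R,\quad G_d(h,1)\le\sigma(d)+3/R,\quad|S|\le C_1\log n.$$
Let $\mathcal Z$ be the closure of the set of unit vectors $\zeta\in\mathbb R^m$ such that, for some such triple,
$$\zeta^\top Ah\ge0,\qquad\zeta_i\ge0\ \text{ if }i\notin S,\qquad\zeta_i=0\ \text{ if }i\notin S\text{ and }a_i\notin K(d).\tag{8}$$
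The set $\mathcal Z$ depends on $A$ only through the vectors $\Pi a_i$. We claim that, with high probability,
$$A^\top\zeta\notin L\qquad\text{for all }\zeta\in\mathcal Z.\tag{9}$$

Condition on the vectors $\Pi a_i$. The vectors $a_i-\Pi a_i$ remain independent and standard Gaussian in $L^\perp$. Apply (G3) with $\psi=0$, minimizing over $\mathcal Z$ and maximizing over the unit sphere of $L^\perp$. By symmetry of the Gaussian law, (9) fails with probability at most
$$2\,\mathbb P\Big(\|g'\|\le\max_{\zeta\in\mathcal Z}g^\top\zeta\Big),\tag{10}$$
where now $g\in\mathbb R^m$ and $g'\in L^\perp$ are independent and standard Gaussian.

For a unit vector satisfying (8), the Cauchy-Schwarz inequality gives
$$g^\top\zeta\le(g+Ah)^\top\zeta\le\Big(\sum_{i:\,a_i\in K(d)}(a_i^\top h+g_i)_+^2+\sum_{i\in S}(a_i^\top h+g_i)^2\Big)^{1/2}.$$
We have $m\sigma(d)\le(1-\varepsilon)n$ and $3m/R\le\varepsilon n/4$. By Lemma 4.3, with high probability the first sum is at most $(1-\varepsilon+\varepsilon/4+\varepsilon/8)n$ for all triples.

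The second sum is at most $(1+R^2)\sum_{i\in S}(g_i^2+\|\Pi a_i\|^2)$. This is a constant times the squared norm of a standard Gaussian vector of dimension $O(\log n)$. There are $\exp(O(\log^2n))$ sets $S$. By (G1), with high probability the second sum is at most $\varepsilon n/8$ for all of them.

Thus the maximum in (10) is at most $\sqrt{(1-\varepsilon/2)n}$ with high probability. Since $\dim L$ is bounded, $\|g'\|$ exceeds this number with high probability. This proves (9). By a union bound, we may assume that (9) holds for all $P$ with $1\le|P|<r$ and that the event of Lemma 4.4 occurs.

Now let $x$ be a local minimizer with $|I(x)|>\gamma n$ and displacement $d\ne0$. Put $P:=P(d)$, choose the multiplier of Lemma 4.4, and let $S$ be the support of $\Lambda$. By Lemma 2.2(a), the vector $\zeta:=\xi-\Lambda$ satisfies
$$A^\top\zeta=M^\top d\in L_P\setminus\{0\}.$$
For the vector $h$ of Lemma 3.3(a), we have $\zeta^\top Ah=d^\top Mh\ge0$. Together with (3), this shows that $\zeta/\|\zeta\|$ satisfies (8), in contradiction to (9). □

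Above the critical ratio, the comparison goes the other way.

**Proposition 4.6** *Let $m\ge(1+\varepsilon)\rho(M)n$. Then there is a vector $d$ that satisfies the hypotheses of Lemma 2.3 with high probability.*

**Proof.** Choose a deterministic $d\neq0$ with $m\sigma(d)\ge(1+\varepsilon/2)n$. Then $\sigma(d)\ge1/\beta$, and Proposition 3.1 gives $|P(d)|\le\log_2\beta$ and $m\ge n$. Let $I:=\{i\mid a_i\in K(d)\}$. Almost surely $A_Id<0$. It remains to show that, with high probability,
$$\min_{\|h\|=1,\ d^\top Mh\ge0}\ \max_{\zeta\in\mathcal Y}\ \zeta^\top Ah>0,\tag{11}$$
where $\mathcal Y$ consists of all $\zeta\ge0$ supported in $I$ with $\|\zeta\|\le1$.

Let $\Pi$ be the orthogonal projection onto $L:=L_{P(d)}$. Condition on the vectors $\Pi a_i$, which determine $I$. Apply (G3) with $(u,u')=(h-\Pi h,\Pi h)$ and $\psi=\zeta^\top A\Pi h$. With $t:=\|h-\Pi h\|$, the inner maximum on the right-hand side of (G3) is at least
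$$\Big(\sum_{i\in I}(a_i^\top\Pi h+tg_i)_+^2\Big)^{1/2}-t\|g'\|.\tag{12}$$

Since $d^\top M\Pi h=d^\top Mh\ge0$, Lemma 3.3(b) gives
$$Y:=\frac mn\,G_d(\Pi h,t)\ge\max\{(1+\varepsilon/2)t^2,\ G_0\}.$$
Let $\delta<G_0$ be a constant. By Lemma 4.3 and (G1), with high probability and for all $h$ in question, (12) is at least
$$\sqrt n\,\big(\sqrt{Y-\delta}-(1+\delta)t\big)\ \ge\ \sqrt{nY}\,\Big(\sqrt{1-\delta/G_0}-\frac{1+\delta}{\sqrt{1+\varepsilon/2}}\Big).$$
This is positive for sufficiently small $\delta$, which proves (11). □

We can now state the main result.

**Theorem 4.7** *Let Assumptions 1.1 and 1.2 hold, let $\varepsilon\in(0,1)$, and let $\rho(M)$ be given by (4). There is a constant $C=C(\bar n,\kappa,\beta,\varepsilon)$ such that the following statements hold with probability at least $1-Ce^{-n/C}$.*

*(a) If $m\le(1-\varepsilon)\rho(M)n$, then for all $b\in\mathbb R^m$, all $c\in\mathbb R^n$ and all admissible $\alpha$, every local minimizer of $V$ on $W$ is a generalized Nash equilibrium.*

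*(b) If $m\ge(1+\varepsilon)\rho(M)n$, then for every admissible $\alpha$ there is a nonempty open set of pairs $(b,c)$ for which $V$ has a local minimizer on $W$ that is not an equilibrium.*

**Proof.** Part (a) follows from Propositions 4.2 and 4.5, and part (b) from Proposition 4.6 and Lemma 2.3. □

**Corollary 4.8** *Let Assumptions 1.1 and 1.2 hold. Suppose that $m\le(8-\varepsilon)n$, or that the game is monotone. With high probability, for all $c$, all admissible $\alpha$ and all $b$ with $W\ne\emptyset$, an equilibrium exists and $V$ has no spurious local minimizer. For the absence of spurious local minimizers, the number $8$ cannot be increased.*

**Proof.** Combine Theorem 4.7 with Proposition 3.1 and Example 3.2. The global minimizer provided by Proposition 2.1 is a local minimizer, and hence an equilibrium. □

The existence statement requires neither boundedness of $W$ nor coercivity. Both conclusions fail for the smooth reformulation.

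**Example 4.9** In our setting, the smooth gap function of [16] is
$$\widehat V(x)=\max\{-F(x)^\top d-\tfrac12d^\top Hd\mid Ad\le b-Ax\}.$$
Take $M$ from Example 3.2 and any $m\ge1$. Half of the eigenvalues of $M^{-1}$ equal $1/3$, and half equal $-1$. So $d:=M^{-1}a_1$ satisfies $a_1^\top d<0$ with high probability.

Put $c=-Hd$, $b_1=0$, and $b_i>\max\{0,a_i^\top d\}$ for $i>1$. For $x\in W$ near $0$,
$$\widehat V(x)\ge\widehat V(0)-a_1^\top x\ge\widehat V(0)>0.$$
Thus the origin is a local minimizer of $\widehat V$. It is not an equilibrium, because some player has $(a_1^\nu)^\top d^\nu<0$ and can improve along $d^\nu$.

Next take $m=1$, $b=-1$ and $c=0$. A normalized equilibrium would satisfy $Mx+\mu a_1=0$ for some $\mu\ge0$, and hence $a_1^\top x\ge0$, which is infeasible. So there is none, although Corollary 4.8 provides a generalized Nash equilibrium. ◊

**Remark 4.10** The proof of Theorem 4.7(a) also yields descent directions. At a point $x\in W$ that is not an equilibrium, choose any multiplier if $|I(x)|\le\gamma n$, and the multiplier of Lemma 4.4 otherwise. We have shown that one of the two conditions of Lemma 2.2 fails. If the first fails, Farkas' lemma gives a feasible descent direction for $\Phi$. If the second fails, $\Phi$ is strictly concave along a feasible segment through $(x,\lambda)$. Since $V\le\Phi$ with equality at $(x,\lambda)$, either case gives a feasible direction along which $V$ strictly decreases. ◊

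## 5 Differentiability at Local Minimizers

Following [14], let $D_1$ be the set of points $x\in W$ at which some $X_\nu(x^{-\nu})$ violates the Slater condition. It is one of the two sets exempted from the differentiability result [14, Theorem 4.10]. In our model it can contain all local minimizers.

**Theorem 5.1** *Let Assumptions 1.1 and 1.2 hold.*

*(a) With high probability, the following holds for all $b,c$ and admissible $\alpha$. The function $V$ is Gâteaux differentiable at each equilibrium with at most $\min_\nu n_\nu$ active constraints, and each point of $W$ with more than $\bar n$ active constraints lies in $D_1$.*

*(b) Let $3n\le m\le(1-\varepsilon)\rho(M)n$ and $b=(1,\dots,1)$, and let $c$ be deterministic with $\|c^\nu\|\ge1$ for all $\nu$. With high probability, for all admissible $\alpha$, every local minimizer of $V$ is an equilibrium and lies in $D_1$.*

**Proof.** We may take $\bar n$ to be an integer.

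(a) Almost surely, any collection of at most $n_\nu$ of the vectors $a_i^\nu$ is linearly independent. At an equilibrium with at most $\min_\nu n_\nu$ active constraints, the multiplier is therefore unique, and [14, Theorem 4.4] gives Gâteaux differentiability.

Now fix $\bar n+1$ rows. By sign symmetry, the $\nu$-th blocks of any $n_\nu+1$ of them are positively linearly dependent with probability $2^{-n_\nu}$. These events are independent across players, so the probability that none occurs is at most $(1-2^{-\bar n})^N$. Take a union bound over the choices of rows. If the rows are active at $x$, a positive dependence among their $\nu$-th blocks excludes a Slater point for player $\nu$.

(b) Apply (G3) with $\psi=-\sqrt m/10$, minimizing over unit vectors $h\in\mathbb R^n$ and maximizing over $\zeta\ge0$ with $\|\zeta\|\le1$. The auxiliary value is at least $\|g_+\|-\|g'\|-\sqrt m/10$. It is positive with high probability, since $m\ge3n$ and $2^{-1/2}-3^{-1/2}>1/10$. Hence $\|(Ah)_+\|\ge\sqrt m\,\|h\|/10$ for all $h$, and so $\|x\|\le10$ on $W$.

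For any $x\in W$, at most $100\kappa^2$ players therefore have $\|(Mx)^\nu\|\ge1$. All other players satisfy $F^\nu(x)^\top c^\nu>0$.

For a fixed set $I$ with $|I|\le\bar n$, each player independently satisfies
$$(a_i^\nu)^\top c^\nu\ge0\qquad\text{for all }i\in I$$
with probability at least $2^{-\bar n}$. With high probability, for every such $I$ at least $2^{-\bar n-1}N$ players do so, and this number exceeds $100\kappa^2$ for large $n$. Consequently, if $|I(x)|\le\bar n$, then $-c^\nu$ is a feasible descent direction for some player, and $x$ is not an equilibrium.

Thus every equilibrium has more than $\bar n$ active constraints. The assertion follows from part (a) and Theorem 4.7(a). □

## 6 Final Remarks

Under Assumptions 1.1 and 1.2, the ratio $\rho(M)$ decides whether local minimizers of $V$ solve the GNEP for all right-hand sides and linear cost terms. Below this ratio, the results support the proposal of [14] to minimize $V$ by local methods, though for a different reason. The relevant feature is that each player has a separate multiplier for each shared constraint. This freedom makes $V$ nonsmooth, and it also supplies the descent directions.

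The results concern local minimizers rather than all stationary points, and they give no bound on the number of descent steps. The proofs use quadratic costs, centered Gaussian constraints independent of $M$, and the absence of private constraints. Finally, the spurious minimizers above the threshold use a right-hand side adapted to $A$. Whether a fixed right-hand side admits a larger threshold remains open.
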